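\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\sign}{\mathrm{sign}}

\title{How Many Weak Labelers Does It Take to Remember the Ground Truth?\\ A Sharp Threshold under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak supervision infers the accuracies of noisy labelers from their agreements, and agreements cannot tell a crowd that is mostly right from one that is mostly wrong. Methods for drifting data remove this ambiguity by assuming that the labelers stay better than chance forever. We ask when this assumption can be replaced by one calibration on labeled data at the start of the stream. We consider $n$ labelers whose log-odds of being correct drift as independent, centered fractional noises with Hurst exponent $H\in(1/2,1)$. Each labeler is then wrong half of the time in the long run, and the current accuracies become independent of the initial ones. We prove that there is a sharp threshold at $n(2H-1)^2=8$. Above it, if the drift is slow enough, a polynomial-time algorithm tracks all accuracies and reproduces the optimal weighted vote, with an error that is uniformly small over an infinite horizon. Below it, every algorithm degrades to random guessing, however slow the drift and however long the calibration.
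\end{abstract}

\section{Introduction}

Programmatic weak supervision builds training sets from the votes of imperfect labelers, whose accuracies it estimates from unlabeled data \citep{dawid,ratner}. When the data arrive over time, these accuracies drift. A keyword that once indicated spam can later become typical of legitimate mail. \citet{mazzetto} asked under which conditions such changes can be followed without ground truth. They gave an algorithm that selects, at each step, a near-optimal window of recent votes.

Their guarantee assumes that every labeler is better than chance at every time. Some assumption is needed. Replacing all accuracies $p_i$ by $1-p_i$ and reversing all labels leaves the distribution of the votes unchanged, so the votes determine the accuracies only up to this reflection. For stationary data, a few labeled examples settle the matter permanently. For drifting data, the assumption is a promise about the entire future, and it excludes labelers that turn bad.

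Without that promise, the natural approach is to calibrate once and then carry the orientation forward by continuity. This works for a while. Occasionally, however, the labelers are all nearly uninformative at once, or the votes are unlucky, and the tracker continues with the reflected solution. We call this a \emph{slip}. After a slip, the inferred labels are reversed, and they fit the subsequent votes as well as the true labels do. This leads to our question: can any algorithm keep the ground truth forever after one calibration?

\textbf{Our Contributions.}
We answer this question for fractional noise, the standard model of fluctuations that occur on all time scales. Let $H\in(1/2,1)$ be its Hurst exponent and $n$ the number of labelers.
\begin{itemize}
\item If $n(2H-1)^2>8$, the ground truth can be kept forever. For every target error and every sufficiently slow drift, our algorithm meets the target at all times (Theorem~\ref{thm:main}). The speed of the drift is fixed, and does not decrease with the horizon.
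\item If $n(2H-1)^2<8$, the error of every algorithm tends to $1/2$. This holds for every speed and amplitude of the drift and every finite amount of initial labeled data (Theorem~\ref{thm:lower}).
\end{itemize}
Thus eight labelers never suffice, and nine suffice when $H$ is close to $1$. For $H=3/4$, thirty-three suffice and thirty-one do not. To our knowledge, this is the first guarantee for weak supervision over an infinite horizon in which no labeler or combination of labelers is permanently biased toward the truth.

The algorithm cannot prevent slips, which occur at a positive rate. It repairs them afterward. A slip reverses the correlation between the past and the future of the drift at every time scale, so evidence about it keeps arriving long after it has happened. The threshold is the point at which this evidence outgrows the number of places where a slip could be hiding.

\section{Problem Statement}

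At each time $t\ge1$, an item with unknown label $y(t)\in\{-1,1\}$ receives votes $\ell(t)=(\ell_1(t),\dots,\ell_n(t))\in\{-1,1\}^n$. Let $\xi_i(t)=\ell_i(t)y(t)$ record whether labeler $i$ is correct, and let $p_i(t)$ be its accuracy. The votes follow the symmetric Dawid--Skene model.

\begin{assumption}\label{as:votes}
The labels are independent of the accuracies. Given both, the variables $\xi_i(t)$ are mutually independent and $\Pr(\xi_i(t)=1)=p_i(t)$.
\end{assumption}

We write
\[
\theta_i(t)=2p_i(t)-1,\qquad w_i(t)=\ln\frac{p_i(t)}{1-p_i(t)}.
\]
For balanced labels and known accuracies, the optimal prediction is $\sign\langle w(t),\ell(t)\rangle$ \citep{nitzan}. We call it the \emph{oracle vote}.

Fix $H\in(1/2,1)$, and set $d=H-1/2$ and $\alpha=1-2d$. In this notation, the threshold is $nd^2=2$. \emph{Fractional noise}, or ARFIMA$(0,d,0)$, is the centered stationary Gaussian sequence with covariance
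\[
R(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}\,|1-e^{\mathrm i\omega}|^{-2d}\,d\omega .
\]
This covariance decays like $k^{-\alpha}$, and a sum of $L$ consecutive terms has size $L^H$. We divide the stream into \emph{epochs} of $\Lambda$ items, so that $1/\Lambda$ is the speed of the drift.

\begin{assumption}\label{as:drift}
There are independent fractional noises $f_1,\dots,f_n$ such that
\[
w_i(t)=\sum_{j\in\mathbb Z}\psi(t/\Lambda-j)\,f_i(j).
\]
The kernel $\psi\ge0$ is Lipschitz, is positive on $[-1/2,1/2]$, and vanishes outside $(-r,r)$ for some integer $r$.
\end{assumption}

An algorithm knows $H$, $\psi$ and $\Lambda$, but not the realization of the drift. It receives the labels of a finite prefix of the stream and no labels afterward. At time $t$, it uses the votes seen so far to estimate $p(t)$ and predict $y(t)$.

\textbf{Example.} Let $\psi(s)$ be a multiple of $\max(0,1-|s|)$. Then the log-odds move linearly from one value of the noise to the next during each epoch, and the accuracies change by $O(1/\Lambda)$ per item. Other kernels change the amplitude and the short-term behavior of the drift. They do not change the threshold.

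\textbf{Absence of an Anchor.} The drift is symmetric under $w\mapsto-w$. For this reason, every fixed weighted vote has error exactly $1/2$. The model therefore describes a stream in which the relation between labelers and labels is eventually renewed completely, whether the change lies in the labelers, the inputs, or the concept.

\section{Related Work}

The closest work is that of \citet{mazzetto}, which removes the prior bounds on the drift required by \citet{bonald16} and \citet{fu}. All three resolve the reflection through a standing assumption that labelers are better than chance, individually or on average. \citet{liu} obtain regret bounds without feedback when the consensus of the experts remains correlated with the truth. Gradual domain adaptation starts from labeled data and continues without labels, as we do, but the error bounds of \citet{kumar} and \citet{wang} grow with the horizon.

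Our question can also be read as one about forgetting in nonlinear filters. A filter forgets its initial condition if the hidden Markov signal mixes in total variation and the observations are nondegenerate \citep{vanhandel}. \citet{rebeschini} exhibit a phase transition, caused by a sign symmetry, in a model with infinitely many observations per step. \citet{abbe} study the recovery of signs from independent noisy comparisons between neighbors on a grid. They show that it is possible in dimension two, by a multiscale algorithm, and impossible on the line. Our problem is on the line and has $n$ bits of data per step. Recovery is possible because the drift has long memory.

The threshold is analogous to those for one-dimensional Ising and percolation models with inverse-square interactions \citep{thouless,frohlich,newman,aizenman}. Our recursion follows the pattern of renormalization arguments for those models, in which one defect is repaired and two are unlikely \citep{dgt}. Those results do not apply here, since the same $n$ labelers supply the evidence at every scale, and that evidence must be computed from signs that are partly wrong.

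We borrow several other ideas. Tracking a Bhattacharyya parameter through a recursion is familiar from polar codes \citep{arikan}. Lemma~\ref{lem:linear} is a dimension-free form of the reduction principle of \citet{taqqu}. The truncated second moment in our lower bound follows the method used for Gaussian multiplicative chaos \citep{berestycki}. Proposition~\ref{prop:mi}(c) uses the loop expansion of Gaussian free fields \citep{lejan}.

\section{Preliminary Results}

We first reduce the problem to the recovery of one sign per epoch. For $i\ne j$, the product $\ell_i(t)\ell_j(t)=\xi_i(t)\xi_j(t)$ has conditional mean $\theta_i(t)\theta_j(t)$. For $t\ge\Lambda$, let $\hat C_{ij}$ be its average over the last $\lceil\sqrt\Lambda\rceil$ items. We apply the triplet formula of \citet{bonald17}:
\[
|\hat\theta_h(t)|=\min\Big\{1-1/\Lambda,\ \big|\hat C_{ih}\hat C_{hj}/\hat C_{ij}\big|^{1/2}\Big\}.
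\]
Here $i,j\ne h$ are distinct and maximize $|\hat C_{ij}|$, and the ratio is read as zero if $\hat C_{ij}=0$. We give the largest coordinate $i^*$ a positive sign, and every other coordinate $h$ the sign of $\hat C_{hi^*}$. Then $\hat\theta(t)$ estimates $\theta(t)$ up to a sign.

We call time $j\Lambda$ \emph{checkpoint} $j$. Its \emph{hidden sign} is
\[
o_j=\sign\langle\hat\theta(j\Lambda),\theta(j\Lambda)\rangle,
\]
with ties broken by the sign of $\theta_1(j\Lambda)$. To \emph{follow} the estimate over a period, we multiply each successive $\hat\theta(t)$ by a sign that makes its inner product with the preceding vector nonnegative.

\begin{prop}\label{prop:local}
Let $n\ge4$, and fix an integer $W$ and $\epsilon>0$. Follow the estimate from checkpoint $1$ to checkpoint $W$. With probability tending to one as $\Lambda\to\infty$, the resulting vector is within $\epsilon$ of $o_1\theta(t)$ at every time $t$ of this period, and the sign applied at each checkpoint $j$ is $o_1o_j$.
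\end{prop}

Slow drift thus solves the problem over any fixed number of epochs. The difficulty is to recover $o_1o_J$ as $J\to\infty$ with $\Lambda$ fixed. This depends on the memory of fractional noise. For disjoint finite index sets, let $\MI(A;B\mid A')$ be the mutual information between the values of one fractional noise on $A$ and on $B$, given its values on $A'$. Juxtaposition of sets denotes union.

\begin{prop}\label{prop:mi}
There is a constant $C$, depending only on $d$, such that:
\begin{enumerate}
\item[(a)] If $A,A',B$ are consecutive intervals, with $A'$ possibly empty and $|A'|<|A|$, then
\[
\MI(A;B\mid A')\le\frac{d^2}{2}\ln\frac{|A|}{|A'|+1}+C.
\]
\item[(b)] If an interval $A$ is separated from $B$ by at least $s\ge|A|/2$ indices, then $\MI(A;B)\le C(|A|/s)^\alpha$.
\item[(c)] $\MI(A;B\mid A')\le\MI(A;B)$ for all $A,A',B$.
\end{enumerate}
\end{prop}

By (b), the accuracies during the calibration eventually carry no information about the current ones. Part (a) concerns adjacent periods, whose mutual information can grow logarithmically with their length.

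\section{Algorithm}

We now state the positive half of the threshold. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{as:votes} and~\ref{as:drift} hold, and let $n(2H-1)^2>8$. For every $\epsilon>0$, there is $\Lambda_0$ such that the following holds for every $\Lambda\ge\Lambda_0$. An algorithm that receives only the labels of the first epoch outputs $\hat p(t)$ and $\hat y(t)$ in time polynomial in $t$, and for every label sequence,
\[
\sup_{t\ge\Lambda}\ \Pr\Big(\|\hat p(t)-p(t)\|_\infty>\epsilon\ \text{ or }\ \hat y(t)\ne\sign\langle w(t),\ell(t)\rangle\Big)\le\epsilon .
\]
\end{theorem}

The intuition is as follows. To test for a slip at a given epoch, we sum the estimated log-odds to its left and to its right, over many lengths up to $L$. The two sides are positively correlated if there is no slip, and negatively correlated if there is one. The best test errs with probability about $L^{-nd^2/2}$. There are $L$ possible locations, so the test prevails when $nd^2/2>1$.

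\textbf{The Test.} Let $\mathsf B$ be the two-sided fractional Brownian motion that arises as the limit of the partial sums of $f_1$, normalized by $L^{-H}$. For a step $h>0$, let $\Sigma_m$ be the covariance matrix of the $2m$ variables
\[
a_j=-e^{-Hhj}\,\mathsf B(-e^{hj}),\qquad b_j=e^{-Hhj}\,\mathsf B(e^{hj}),
\]
where $j$ ranges over $m$ consecutive integers. By self-similarity, the choice of these integers does not matter. Let $\varphi$ be the density of $\mathcal N(0,\Sigma_m)$. Given one pair of vectors $(a^i,b^i)$ per labeler, define
\[
T(a,b)=\prod_{i=1}^n\sqrt{\varphi(a^i,-b^i)/\varphi(a^i,b^i)} .
\]
Large values indicate a slip. We have $T(-a,-b)=T(a,b)$ and $T(a,-b)=1/T(a,b)$.

\begin{lemma}\label{lem:test}
Let $nd^2>2$. There are $h,\gamma>0$ and $\delta,\nu\in(0,1/4)$ with the following properties. The eigenvalues of all the matrices $\Sigma_m$ lie in one compact subset of $(0,\infty)$. Let $M$ be sufficiently large, and let $m$ be the number of integers $j$ with $M^\delta\le e^{hj}\le M^{1-\delta}$. Then $\E T\le M^{-1-\nu}$ for every centered Gaussian input whose covariance is within $\gamma$ of $I_n\otimes\Sigma_m$ in operator norm.
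\end{lemma}

\textbf{The Decoders.} A long stream contains many slips, and they interfere with each other's tests. We therefore remove them one scale at a time. Fix large even integers $M_0$ and $W_0\ge2r$, and set
\[
M_k=2^kM_0,\qquad W_{k+1}=M_kW_k .
\]
The \emph{level-$k$ decoder} acts on a window of $W_k$ consecutive checkpoints. It returns:
\begin{itemize}
\item signs $\hat o_j$, which estimate the hidden signs up to a common reversal;
\item a \emph{summary} $V\in[-\ln M_k,\ln M_k]^n$, which approximates $W_k^{-H}\sum_jf(j)$ up to the same reversal;
\item a \emph{doubt} $c\in[M_k^{-11},1]$, which plays the role of the square root of the odds that a slip remains.
\end{itemize}

The level-$0$ decoder follows the estimate through its window and returns the signs that it applied at the checkpoints. It converts the resulting vectors to log-odds $\hat w$. Its summary is $W_0^{-H}\sum_j\hat w(j\Lambda)/\sum_{s\in\mathbb Z}\psi(s)$, clipped to the allowed range, and its doubt is $M_0^{-11}$.

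Algorithm~\ref{alg} defines the higher levels. In it, $M=M_k$, $W=W_k$ and $N=\lceil M^{\delta d}\rceil$. For $x\in\{0,\frac12,1,\dots,M-1\}$, \emph{subwindow} $x$ consists of the $W$ checkpoints that follow the first $xW$. The subwindows with integer $x$ partition the input and are called \emph{cells}. Subwindows $x$ and $x'$ are \emph{far} if $|x-x'|>N+2$. We use two nested sets of interior subwindows:
\[
E_1=\{x:\min(x,M-x)\ge2M^{1-\delta}\},\qquad E_2=\{x:\min(x,M-x)\ge3M^{1-\delta}\}.
\]

\begin{algorithm}[ht]
\caption{The level-$(k+1)$ decoder}\label{alg}
\begin{enumerate}
\item Run the level-$k$ decoder on every subwindow $x$, obtaining $(\hat o^x,V_x,c_x)$.
\item Set $\chi_0=1$. Choose signs $\chi_x$ from left to right so that $\chi_x\hat o^x$ agrees with $\chi_{x-1/2}\hat o^{x-1/2}$ on at least half of their common checkpoints.
\item Let $\hat o'$ be the concatenation of $\chi_x\hat o^x$ over the cells. Let $V'=M^{-H}\sum_{\text{cells }x}\chi_xV_x$, clipped to $[-\ln2M,\ln2M]^n$.
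\item Let $L_j=\lceil e^{hj}\rceil$ for the $m$ integers $j$ of Lemma~\ref{lem:test}. For each $x\in E_1$, let $a_j$ and $b_j$ be the sums of $L_j^{-H}\chi_{x'}V_{x'}$ over the $L_j$ cells before cell $\lfloor x\rfloor$ and the $L_j$ cells starting there. Let $T_x$ be $T(a,b)$, clipped to $[M^{-2},M^2]$.
\item Let $U_1=\max_{x\in E_1}c_xT_x$, attained at $x^*$, and let $U_2=\max_{x\in E_2}c_xT_x$.
\item If $U_1>1$, reverse $\hat o'$ from cell $\lfloor x^*\rfloor$ onward.
\item Return $\hat o'$, $V'$ and $c'=\max\big\{\min(U_2,1/U_1),\ \max_{x,x'\text{ far}}c_xc_{x'},\ (2M)^{-11}\big\}$.
\end{enumerate}
\end{algorithm}

Near the threshold, the test at a single level is much less reliable than the decisions it reviews. Multiplying $T_x$ by the doubt $c_x$ combines the new evidence with that of all smaller scales. This is what allows the recursion to reach the exact constant.

\textbf{Prediction.} At a time $t\in[J\Lambda,(J+1)\Lambda)$, we estimate $o_1$ as the sign of the inner product of $\hat\theta(\Lambda)$ with the average of $y\ell$ over the last $\lceil\sqrt\Lambda\rceil$ labeled items. If $J<W_0$, we follow the estimate from checkpoint $1$ to time $t$. Otherwise, let $W_k\le J<W_{k+1}$. We cover checkpoints $1,\dots,J$ by at most $2M_k$ level-$k$ windows, consecutive ones sharing at least $W_k/2$ checkpoints, and align their outputs as in step~2. The product of the first and last signs estimates $o_1o_J$. This orients $\hat\theta(J\Lambda)$, and we follow it to time $t$. We output the corresponding accuracies and weighted vote.

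\textbf{Computation.} Each decoder makes at most $2M_k$ calls on windows that are $M_k$ times shorter, and its remaining work is polynomial in the window length. The total time is therefore polynomial in $t$.

\section{Impossibility Below the Threshold}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:votes} and~\ref{as:drift} hold, let the labels be independent and uniform, and let $n(2H-1)^2<8$. For every $\Lambda$, every finite labeled prefix and every algorithm,
\[
\lim_{t\to\infty}\Pr(\hat y(t)\ne y(t))=\tfrac12 .
\]
The same holds for predicting whether a given labeler is better than chance at time $t$.
\end{theorem}

The proof constructs, for each epoch $x$, a measure under which reversing everything after $x$ is undetectable. We show that an average of these measures is arbitrarily close to the true distribution.

Even above the threshold, a window of recent votes is not enough. Suppose that an algorithm sees only the labeled prefix and the items after time $s$, and that the labels are independent and uniform. By Proposition~\ref{prop:mi}(b) and Pinsker's inequality, the two parts of the stream become independent in total variation as $s\to\infty$. Under independence, reflecting the second part preserves the distribution and the votes, so the error tends to $1/2$.

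\section{Conclusion}

Under fractional drift, one calibration can permanently replace the assumption that the labelers are better than chance. This is possible for slow drift when $n(2H-1)^2>8$, and impossible at every speed when $n(2H-1)^2<8$.

\textbf{Limitations and Future Work.} We do not settle the case of equality, or the number of labelers needed at a prescribed speed. The value of $\Lambda_0$ given by the proof is very large, and we make no claim about practical performance. Unlike the method of \citet{mazzetto}, our algorithm uses the parameters of the drift. Adapting to them is open, as are the thresholds for correlated drifts and for more than two classes.

\appendix
\section{Deferred Proofs}\label{app}

The argument has five parts.
\begin{enumerate}
\item We prove the preliminary results, and split the drift into short and long shocks (Sections~\ref{a:local} and~\ref{a:shocks}).
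\item We compute the error exponent of the test (Section~\ref{a:test}).
\item We show that sums of summaries are nearly linear in the long shocks, and that these shocks have little influence on the failures of a decoder (Section~\ref{a:linear}).
\item We analyze one level of the recursion and deduce Theorem~\ref{thm:main} (Sections~\ref{a:step} and~\ref{a:main}).
\item We prove Theorem~\ref{thm:lower} (Section~\ref{a:lower}).
\end{enumerate}
Constants $C$ may depend on $n,d,\psi$ and the constants of Lemma~\ref{lem:test}. Before Section~\ref{a:lower}, they never depend on $\Lambda$, $M_0$, $W_0$ or the level. For a random variable and finite $q$, $\|\cdot\|_q$ denotes the $L^q$ norm.

\subsection{Local Tracking (Proposition~\ref{prop:local})}\label{a:local}

The path $s\mapsto\sum_j\psi(s-j)f(j)$ on $[0,W]$ does not depend on $\Lambda$. It is almost surely Lipschitz, and its coordinates are independent Gaussians with variances bounded below.

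Almost surely, no two coordinates vanish simultaneously. Indeed, if the Lipschitz constant is at most $\kappa$, a common zero forces two coordinates to have absolute value at most $\kappa\eta$ at a point of a grid of mesh $\eta$. This has probability $O(\kappa^2\eta)$, and we may let $\eta\to0$. Since $n\ge4$, compactness shows that the third largest $|\theta_i|$ is bounded below along the path by a positive random variable.

Conditionally on the path, Hoeffding's inequality and a union bound show that $\hat C_{ij}-\theta_i(t)\theta_j(t)\to0$ in probability, uniformly over $\Lambda\le t\le W\Lambda$. The denominators in the triplet formula thus stay away from zero, and $\min_\pm\|\hat\theta(t)\mp\theta(t)\|\to0$ uniformly. Finally, $\|\theta(t)\|$ is bounded below and $\theta(t+1)-\theta(t)\to0$ uniformly. Hence every alignment step preserves the orientation, with probability tending to one. \qed

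\subsection{Short and Long Shocks}\label{a:shocks}

We use two formulas of \citet{hosking}. The partial autocorrelation of fractional noise at lag $k\ge1$ is $d/(k-d)$. Its covariance, written as a beta integral, is
\[
R(k)=\frac{\sin\pi d}{\pi}\int_0^1x^{k+d-1}(1-x)^{-2d}\,dx\qquad(k\ge0).
\]
It follows that $k^\alpha R(k)$ has a positive limit, and that
\[
v_s:=R(s-1)-2R(s)+R(s+1)\asymp s^{-2-\alpha}\quad(s\ge1),\qquad R(k)=\sum_{s>k}(s-k)v_s .
\]
We may therefore write
\[
f_i(j)=\sum_{I\ni j}\sqrt{v_{|I|}}\,Z_{i,I},
\]
where $I$ ranges over the finite intervals of $\mathbb Z$ and the $Z_{i,I}$ are independent standard Gaussians. We call the terms of this sum \emph{shocks}.

Given an integer cutoff $D$, let $u$ be the sum of the \emph{long} shocks, those with $|I|>D$. It is independent of $f-u$. For an interval $A$, let $\Sigma_A^D$ be the covariance of $f_1-u_1$ on $A$, and put $\|g\|_A^2=g^\top(\Sigma_A^D)^{-1}g$. For $\R^n$-valued $g$, we sum this expression over the labelers.

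\begin{lemma}\label{lem:shocks}
Let $D\ge|A|/2$. Then $\|1_{A'}\|_A^2\le C|A|^\alpha$ for every interval $A'\subseteq A$, and $\E\|u\|_A^2\le C(|A|/D)^\alpha$.
\end{lemma}

\begin{proof}
Put $\lambda(\omega)=\min(|A|,1/|\omega|)$. The spectral density of $f_1-u_1$ is
\[
S(\omega)=\sum_{s\le D}v_s\Big|\sum_{j=1}^se^{\mathrm ij\omega}\Big|^2\ge\lambda(\omega)^{1-\alpha}/C,
\]
as we see by keeping the terms with $s\le\max(1,1/|\omega|)$. We have $\|g\|_A^2=\sup_e\langle e,g\rangle^2/e^\top\Sigma_A^De$. Parseval's identity and the Cauchy--Schwarz inequality therefore give
\[
\|1_{A'}\|_A^2\le\frac1{2\pi}\int\frac{|\widehat{1_{A'}}|^2}{S}\le C\int_{-\pi}^\pi\lambda(\omega)^{1+\alpha}d\omega\le C|A|^\alpha .
\]
At most $3s$ intervals of length $s>D$ meet $A$. Hence $\E\|u\|_A^2\le C|A|^\alpha\sum_{s>D}sv_s\le C(|A|/D)^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mi}]
(a) By the chain rule, $\MI(A;B\mid A')$ is the sum, over $j\in A$ and $j'\in B$, of the information between $f_1(j)$ and $f_1(j')$ given all values between them. At lag $k$, this information is
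\[
-\tfrac12\ln\big(1-d^2/(k-d)^2\big)=d^2/(2k^2)+O(k^{-3}).
\]
Only lags $k>|A'|$ occur, each at most $\min(k,|A|)$ times. Summing gives the bound.

(b) Take $D=s$. No short shock meets both $A$ and $B$, so the two sets of values are independent given $u_1$. Thus $\MI(A;B)$ is at most the information between $u_1$ and the values on $A$. This equals
\[
\tfrac12\ln\det\big(I+(\Sigma^D_A)^{-1}\mathrm{Cov}(u_1|_A)\big)\le\tfrac12\E\|u_1\|_A^2,
\]
and Lemma~\ref{lem:shocks} applies.

(c) The function $|1-e^{\mathrm i\omega}|^{2d}$ is a positive multiple of $\int_0^\infty(1-e^{-s(2-2\cos\omega)})s^{-1-d}ds$. The exponential is the characteristic function of a continuous-time simple random walk. The function is therefore a multiple of $1-\hat\mu(\omega)$ for a symmetric probability distribution $\mu$ on $\mathbb Z$. So $R$ is a multiple of the Green function of the transient walk with steps $\mu$.

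After rescaling, the covariance on $A\cup A'\cup B$ is then $(I-P)^{-1}$, where $P\ge0$ is the substochastic transition matrix of the walk watched on this set. The expansion $-\ln\det(I-P)=\sum_k\mathrm{tr}(P^k)/k$ assigns a nonnegative weight to each closed walk. By Jacobi's identity for complementary minors, the log-determinant of the covariance on a subset is the weight of the closed walks that visit that subset. Consequently, $2\MI(A;B\mid A')$ is the weight of the closed walks that visit $A$ and $B$ and avoid $A'$. Dropping the last condition gives $2\MI(A;B)$.
\end{proof}

\subsection{The Exponent of the Test (Lemma~\ref{lem:test})}\label{a:test}

The covariance of two increments of $\mathsf B$ is a constant times the integral of $|s-s'|^{-\alpha}$ over the two intervals. Consider the jointly stationary processes $-e^{-Hv}\mathsf B(-e^v)$ and $e^{-Hv}\mathsf B(e^v)$, and substitute $|s|=e^z$ in these integrals. Their common spectral density and their cross-spectral density are the same multiple of $k_1(\lambda)/(H^2+\lambda^2)$ and $k_2(\lambda)/(H^2+\lambda^2)$, where
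\begin{align*}
k_1(\lambda)&=\int_\R\frac{e^{\mathrm i\lambda z}\,dz}{|2\sinh(z/2)|^{\alpha}}
=\frac2\pi\,\Gamma(1-\alpha)\,\big|\Gamma(\tfrac\alpha2+\mathrm i\lambda)\big|^2\sin\frac{\pi\alpha}2\,\cosh\pi\lambda,\\
k_2(\lambda)&=\int_\R\frac{e^{\mathrm i\lambda z}\,dz}{(2\cosh(z/2))^{\alpha}}
=\frac{|\Gamma(\frac\alpha2+\mathrm i\lambda)|^2}{\Gamma(\alpha)} .
\end{align*}
These are the beta integrals $2\,\mathrm{Re}\,\mathrm{Beta}(\frac\alpha2+\mathrm i\lambda,1-\alpha)$ and $\mathrm{Beta}(\frac\alpha2+\mathrm i\lambda,\frac\alpha2-\mathrm i\lambda)$. By the reflection formula, their ratio is
\[
\varrho(\lambda)=k_2(\lambda)/k_1(\lambda)=\sin(\pi d)/\cosh(\pi\lambda).
\]
We claim that
\begin{equation}\label{eq:integral}
-\int_\R\ln(1-\varrho(\lambda)^2)\,d\lambda=2\pi d^2 .
\end{equation}
Both sides vanish at $d=0$, and the derivative of the left side in $d$ is $\int_\R\sin(2\pi d)/(\cosh z+\cos2\pi d)\,dz=4\pi d$.

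Sampling with step $h$ periodizes both densities with period $2\pi/h$. The densities are $O(|\lambda|^{\alpha-3})$, so their periodizations are continuous and positive. Their ratio $\varrho_h$ lies in $[0,\sin\pi d]$, and it tends to $\varrho$ pointwise as $h\to0$.

The matrix $\Sigma_m$ has Toeplitz blocks $P_m$ on the diagonal and $Q_m$ off it, so it is orthogonally similar to $\mathrm{diag}(P_m+Q_m,P_m-Q_m)$. For a continuous positive symbol, the eigenvalues of the $m\times m$ Toeplitz matrix lie between the extremes of the symbol. Moreover, $m^{-1}$ times its log-determinant tends to the mean of the logarithm of the symbol \citep{szego}. The first fact proves the claim about eigenvalues.

Under the covariance $I_n\otimes\Sigma_m$, a Gaussian integral gives $\E T=\rho_m^n$, where $\rho_m=(\det\Sigma_m)^{1/2}/\det P_m$. By the second fact,
\[
\lim_{m\to\infty}\frac{-\ln\rho_m}{hm}=-\frac1{4\pi}\int_{-\pi/h}^{\pi/h}\ln(1-\varrho_h^2)\,d\lambda .
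\]
By Fatou's lemma and \eqref{eq:integral}, the right side has lower limit at least $d^2/2$ as $h\to0$. We have $hm=(1-2\delta)\ln M+O(1)$ and $nd^2/2>1$. We can thus fix small $h,\delta,\nu$ such that $\rho_m^n\le M^{-1-2\nu}$ for large $M$.

Finally, let $\Theta=(I_n\otimes\Sigma_m)^{-1}$, and let $\Theta'$ be its conjugate under $b\mapsto-b$. Under a covariance $\Xi$ close to $\Theta^{-1}$,
\[
\E T=\det(\Xi)^{-1/2}\det\big(\Xi^{-1}+(\Theta'-\Theta)/2\big)^{-1/2}.
\]
If $\|\Xi-\Theta^{-1}\|\le\gamma$, these two matrices are within $C\gamma$ of $\Theta^{-1}$ and $(\Theta+\Theta')/2$, whose eigenvalues are bounded away from zero. For small $\gamma$, we obtain $\E T\le e^{C\gamma m}\rho_m^n\le M^{-1-\nu}$. \qed

\subsection{Linearization and Decoupling}\label{a:linear}

The \emph{support} $A$ of a window of $W\ge2r$ checkpoints is its index interval extended by $r$ on both sides, so $|A|\le2W$. A \emph{local variable} is a function of $f|_A$ and of the variables $\xi$ in the epochs that end at these checkpoints. The conditional law of those $\xi$ depends only on $f|_A$. A local variable is \emph{odd} if it changes sign under $(f,\xi)\mapsto(-f,-\xi)$.

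For a square-integrable local variable $\Phi\in\R^n$, let $\E_v\Phi$ be its mean when each $f_i$ is shifted by the constant $v_i$. Its \emph{response} is the matrix
\[
K(\Phi)=W^{H-1}\,\nabla_v\E_v\Phi\,\big|_{v=0}.
\]
The response is linear in $\Phi$, and the normalized window sum $G=W^{-H}\sum_jf(j)$ has $K(G)=I$. The Gaussian score of a constant shift has variance at most $\|1_A\|_A^2\le CW^\alpha$, by Lemma~\ref{lem:shocks}. Since $1-H=\alpha/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:response}
\|K(\Phi)\|\le C\|\Phi\|_2 .
\end{equation}

We now use the notation of Algorithm~\ref{alg} and take the cutoff $D=NW$. Short shocks cannot connect the supports of far subwindows. Hence \emph{local variables of pairwise far subwindows are independent given $u$}. We write $A_x$ for the support of subwindow $x$ and $u_x=u|_{A_x}$. For a cell $x$, let $\bar u_x=W^{-H}\sum_{j\in\text{cell }x}u(j)$. Lemma~\ref{lem:shocks} and the equivalence of Gaussian moments give, for every $q\ge2$,
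\begin{equation}\label{eq:usmall}
\big\|\,\|u_x\|_{A_x}\big\|_q\le C_qN^{-\alpha/2}.
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\Phi$ be an odd local variable with coordinates bounded by $B$. Let $\Phi_x$ be its translate to cell $x$, and let $K=K(\Phi)$. For every run of $L$ consecutive cells and every $q\ge2$,
\[
\Big\|\sum_x(\Phi_x-K\bar u_x)\Big\|_q\le C_qB\big(\sqrt{LN}+N^{-\alpha/2}L^H\big).
\]
\end{lemma}

\begin{proof}
We bound one coordinate at a time. Let $F(g)=\E[\Phi\mid u|_A=g]$. This is the convolution of a bounded odd function with a Gaussian that is standard for the norm $\|\cdot\|_A$. Therefore $F$ is odd, and its first and second derivatives have operator norms at most $B$ and $2B$ in that norm. Let $\mathcal L=\E F'(u|_A)$. We write
\[
\Phi_x-K\bar u_x=\big(\Phi_x-F(u_x)\big)+\big(F(u_x)-\mathcal Lu_x\big)+\big(\mathcal Lu_x-K\bar u_x\big).
\]

\emph{First term.} Divide the cells into residue classes modulo $N+3$. Given $u$, the terms in one class are independent, centered and bounded by $2B$. Hoeffding's inequality within each class and the triangle inequality across classes bound the $L^q$ norm of the sum by $C_qB\sqrt{LN}$.

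\emph{Second term.} The sum $Y$ of these terms has mean zero, because $F$ is odd. We apply the Gaussian inequality $\|Y-\E Y\|_q\le C_q\|\,|\nabla Y|\,\|_q$, valid for Lipschitz functions of independent standard Gaussians \citep{pisier}, to the variables $Z_{i,I}$ of the long shocks.

Let $\zeta_x$ be the operator norm of $F'(u_x)-\mathcal L$. The bound on $F''$ and \eqref{eq:usmall} give $\|\zeta_x\|_q\le C_qBN^{-\alpha/2}$. By Lemma~\ref{lem:shocks},
\[
|\partial Y/\partial Z_{i,I}|\le C\sqrt{v_{|I|}}\,W^{\alpha/2}\sum_{x:\,A_x\cap I\ne\emptyset}\zeta_x .
\]
The sum of $v_{|I|}$ over long intervals that meet both $A_x$ and $A_{x'}$ is at most $CW^{-\alpha}(1+|x-x'|)^{-\alpha}$. Hence
\[
|\nabla Y|^2\le C\sum_{x,x'}\zeta_x\zeta_{x'}(1+|x-x'|)^{-\alpha}.
\]
The coefficients sum to at most $CL^{2-\alpha}=CL^{2H}$. The triangle inequality in $L^{q/2}$ gives $\|Y\|_q\le C_qBN^{-\alpha/2}L^H$.

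\emph{Third term.} This sum is a centered Gaussian. By the definition of $K$, the linear map $u_x\mapsto\mathcal Lu_x-K\bar u_x$ vanishes on functions that are constant on $A_x$. A shock therefore contributes only to the $O(1)$ cells whose supports contain one of its endpoints. By Lemma~\ref{lem:shocks} and \eqref{eq:response}, the map has size at most $CBW^{\alpha/2}$ on the indicator of any interval. The long shocks with an endpoint in one of the supports have total variance at most $CLWD^{-1-\alpha}$. The variance of the sum is thus at most $CB^2L(W/D)^{1+\alpha}\le CB^2L$.
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $z\in[0,M^{11}]$ be a local variable of a subwindow, with $\E z\le M^{-10}$. If $M$ is large, then $\E[z\mid u]\le7M^{-10}$ on the event $\|u\|_A\le1/\ln M$.
\end{lemma}

\begin{proof}
Let $F(g)=\E[z\mid u|_A=g]$, and let $g,g'$ have norm at most $1/\ln M$. Consider the log-likelihood ratio between the conditional laws given $g$ and given $g'$. Under the first law, it is Gaussian with mean $\tau^2/2$ and variance $\tau^2$, where $\tau=\|g-g'\|_A\le2/\ln M$. For large $M$, it exceeds $1$ with probability at most $M^{-21}$. Hence $F(g)\le3F(g')+M^{-10}$.

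By \eqref{eq:usmall}, the event in the statement has probability at least $1/2$. Averaging $g'$ over this event gives $F(g)\le6M^{-10}+M^{-10}$.
\end{proof}

\subsection{One Level of the Recursion}\label{a:step}

The \emph{orientation} $O$ of a level-$k$ output is the majority value of $\hat o_jo_j$ over the window, with ties broken by the first entry. The output is \emph{good} if $O\hat o_j\ne o_j$ for at most a fraction
\[
e_k=4\sum_{k'<k}M_{k'}^{-\delta}
\]
of the checkpoints, and \emph{bad} otherwise. We take $M_0$ large enough that every $e_k\le1/10$. The \emph{loss} of the output is
\[
z=\begin{cases}c&\text{if it is good},\\ 1/c&\text{if it is bad}.\end{cases}
\]
Thus $c\le z\le1/c$ always holds, and $z\ge1$ for a bad output.

A decoder uses only the products $\xi_i\xi_j$, so its output is unchanged under $(f,\xi)\mapsto(-f,-\xi)$. The hidden signs are reversed. Hence $\Phi=OV$ is an odd local variable. Let $K_k$ be its response at level $k$. Set $\eta=\delta d\alpha/4$. Fix $\gamma_0\in(0,1)$ such that $\|K-I\|\le\gamma_0$ implies $\|(KK^\top-I)\otimes\Sigma_m\|\le\gamma/2$ for all $m$.

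\begin{prop}\label{prop:step}
Let $M_0$ be sufficiently large. Suppose that the level-$k$ decoder has $\E z\le M^{-10}$ and $\|K_k-I\|\le\gamma_0$, where $M=M_k$. Then:
\begin{enumerate}
\item[(a)] With probability at least $1-2M^{-7}$, all subwindows are good and step~6 makes no reversal.
\item[(b)] The loss $z'$ at level $k+1$ satisfies $\E z'\le(2M)^{-10}$.
\item[(c)] $\|K_{k+1}-K_k\|\le CM^{-\eta}$.
\end{enumerate}
\end{prop}

\begin{proof}
A bad subwindow has $z_x\ge1$, and a reversal requires $z_{x^*}\ge c_{x^*}>M^{-2}$. Markov's inequality and a union bound over at most $2M$ subwindows give (a). We prove the other parts in five steps, writing $K=K_k$.

\emph{Step 1: the ideal test.} Let $T_x^\circ$ be the clipped statistic of step~4, computed with $K\bar u_{x'}$ in place of $\chi_{x'}V_{x'}$. It is a function of $u$. Its input has covariance $KK^\top\otimes\Sigma'$, where $\Sigma'$ is the covariance of the normalized left and right sums of $u_1$ over the lengths $L_jW$.

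The covariance of $u_1$ lies between $0$ and $R$. The entries of $\Sigma'$ at scales $j\le j'$ are therefore at most
\[
C(L_j/L_{j'})^{\alpha/2}\le Ce^{-\alpha h(j'-j)/2},
\]
and the same bound holds for $\Sigma_m$. The short shocks contribute at most $C(N/L)^{2d}$ to the variance of a normalized sum of $f_1$ over $L$ cells. Together with the asymptotics of $R$, this shows that the entries of $\Sigma'-\Sigma_m$ at each fixed offset $j'-j$ tend to zero as $M\to\infty$, uniformly in $j$ and $W$. Hence $\|\Sigma'-\Sigma_m\|\to0$, and Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:ideal}
\E T^\circ_x\le M^{-1-\nu}+M^{-2}\le2M^{-1-\nu}.
\end{equation}

\emph{Step 2: a typical event.} Let $\mathcal U$ be the event that $\|u_x\|_{A_x}\le1/\ln M$ for all subwindows. Let $\Omega$ be the event that $\mathcal U$ holds and that every run of $L\ge M^\delta$ cells satisfies
\[
\Big\|\sum_x(\Phi_x-K\bar u_x)\Big\|_\infty\le M^{-\eta}L^H,\qquad\Big\|\sum_xK\bar u_x\Big\|_\infty\le L^H\ln M .
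\]
For such runs, the bound of Lemma~\ref{lem:linear} is at most $C_qM^{-2\eta}L^H\ln M$. Markov's inequality with a large fixed $q$, the bound \eqref{eq:usmall} and Gaussian tails give $\Pr(\Omega^c)\le M^{-30}$.

\emph{Step 3: the actual test.} Put $\sigma_x=\chi_xO_x$, so that $\chi_xV_x=\sigma_x\Phi_x$. If two consecutive subwindows are good, their correctly oriented outputs disagree on at most $W/5$ checkpoints. This is less than half of their overlap, so step~2 of the algorithm gives them the same $\sigma$.

Suppose that no two bad subwindows are far. If there is a bad subwindow $x_0$, then $\sigma$ is constant to the left of $x_0-N-3$ and constant to the right of $x_0+N+3$. We say that there is a \emph{slip at $x_0$} if both sides are nonempty and the two constants differ.

The $O(N)$ cells near $x_0$ change each input of a test by at most $CNM^{-\delta H}\ln M\le M^{-\eta}$. The function $\ln T$ is a quadratic form of bounded operator norm in $O(\ln M)$ variables. On $\Omega$, the ideal inputs have size at most $\ln M$, so perturbing each by $2M^{-\eta}$ changes $\ln T$ by less than $\ln2$. The symmetries of $T$ now give, on $\Omega$,
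\begin{align}
T_x&\le2T_x^\circ\quad\text{for all }x\in E_1,&&\text{if there is no slip},\label{eq:noslip}\\
1/T_{x_0}&\le2T^\circ_{x_0},&&\text{if there is a slip at }x_0\in E_1.\label{eq:slip}
\end{align}

\emph{Step 4: the loss.} Let $S_1=\max_{x\in E_1}z_xT_x^\circ$ and $S_2=\max_{x,x'\text{ far}}z_xz_{x'}$. We claim that on $\Omega$,
\begin{equation}\label{eq:loss}
z'\le2S_1+M^4S_2+(2M)^{-11}.
\end{equation}
The new output is good whenever all but $4M^{1-\delta}$ cells are good and have a common orientation after step~6. In that case $z'=c'$, and it suffices to bound $\min(U_2,1/U_1)$. In any case, it suffices to bound $1/c'$.

If two bad subwindows $x,x'$ are far, then $1/c'\le1/(c_xc_{x'})\le S_2$. We may therefore assume that we are in the setting of Step~3.

Suppose that there is no slip. By \eqref{eq:noslip}, $U_1\le2S_1$. If there is no reversal, or if $x^*\notin E_2$, the output is good and $U_2\le U_1\le2S_1$. Otherwise $U_2=U_1>1$, and $1/c'\le U_1\le2S_1$.

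Suppose that there is a slip at $x_0$, and a reversal at a point $x^*$ far from $x_0$. Then $c_{x^*}>M^{-2}$, and
\[
1/c'\le1/(c_{x^*}c_{x_0})\le M^4z_{x^*}z_{x_0}\le M^4S_2 .
\]

It remains to consider a slip at $x_0$ with either no reversal or a reversal that is not far from $x_0$. There are three cases.
\begin{itemize}
\item If $x_0\notin E_1$, the output is good. Every $x\in E_2$ is far from $x_0$ and $z_{x_0}\ge1$, so $U_2\le M^2S_2$.
\item If $x_0\in E_1$, and either there is a reversal or $x_0\notin E_2$, the output is good. By \eqref{eq:slip}, $1/U_1\le1/(c_{x_0}T_{x_0})\le2S_1$.
\item If $x_0\in E_2$ and there is no reversal, then $U_2\le U_1\le1$. Hence $1/c'\le1/U_2\le1/(c_{x_0}T_{x_0})\le2S_1$.
\end{itemize}
This proves \eqref{eq:loss}.

We bound the maxima by sums and condition on $u$. Lemma~\ref{lem:decouple}, the bound \eqref{eq:ideal} and the conditional independence of far subwindows give
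\[
\E[S_11_{\mathcal U}]\le2M\cdot7M^{-10}\cdot2M^{-1-\nu},\qquad\E[S_21_{\mathcal U}]\le4M^2\cdot49M^{-20}.
\]
Outside $\Omega$, we use $z'\le(2M)^{11}$. Altogether,
\[
\E z'\le C\big(M^{-10-\nu}+M^{-14}+M^{-11}+M^{-19}\big)\le(2M)^{-10}
\]
for large $M$. This proves (b).

\emph{Step 5: the response.} On the intersection of $\Omega$ with the event in (a), all $\sigma_x$ equal the new orientation $O'$, and $V'$ is not clipped. There,
\[
O'V'=M^{-H}\sum_x\Phi_x=KM^{-H}\sum_x\bar u_x+O(M^{-\eta}).
\]
The complementary event has probability at most $3M^{-7}$, and $\|V'\|_\infty\le\ln2M$. The normalized sum $G'$ of $f$ over the new window differs from $M^{-H}\sum_x\bar u_x$ by at most $C(N/M)^d$ in $L^2$. Hence $\|O'V'-KG'\|_2\le CM^{-\eta}$. The response of $O'V'-KG'$ is $K_{k+1}-K_k$, so \eqref{eq:response} gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

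Since $d<1/2$, the hypothesis implies $n\ge9$, and Proposition~\ref{prop:local} applies. We choose $M_0$, then $W_0$, then $\Lambda_0$.

\emph{Level zero.} The variable $W_0^{-H}\sum_jw(j\Lambda)/\sum_s\psi(s)$ differs from $G$ only by boundary terms, whose $L^2$ norm is $O(W_0^{-H})$. By Proposition~\ref{prop:local} and bounded convergence, $OV$ converges in $L^2$ to its clipped version as $\Lambda\to\infty$. The Gaussian vector $G$ has bounded variance, so the effect of clipping is small when $M_0$ is large. By \eqref{eq:response}, we can ensure that $\|K_0-I\|\le\gamma_0/2$.

By Proposition~\ref{prop:local}, we can also ensure that the output is bad with probability at most $M_0^{-22}$. Then $\E z\le2M_0^{-11}\le M_0^{-10}$. Both statements hold for all $\Lambda\ge\Lambda_0$.

\emph{Induction.} For large $M_0$, the increments in Proposition~\ref{prop:step}(c) sum to at most $\gamma_0/2$. The hypotheses of that proposition therefore hold at every level. On the event in part (a), the oriented signs $O'\hat o'_j$ coincide with the oriented signs of the cells. Hence, at every level and every position $j$ of a window,
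\begin{equation}\label{eq:pointwise}
\Pr(O\hat o_j\ne o_j)\le M_0^{-22}+\sum_{k\ge0}2M_k^{-7}\le M_0^{-6}.
\end{equation}

\emph{Prediction.} Let $W_k\le J<W_{k+1}$. The windows that cover checkpoints $1,\dots,J$ are all good with probability at least $1-2M_k^{-9}$, and they then receive a common orientation. We apply \eqref{eq:pointwise} to the first and last checkpoints. The estimate of $o_1o_J$ is wrong with probability at most $3M_0^{-6}$, whatever the value of $J$.

By Hoeffding's inequality and Proposition~\ref{prop:local}, the labeled items give $o_1$ with probability tending to one as $\Lambda\to\infty$. The same proposition covers the case $J<W_0$. It also covers the last stretch from $J\Lambda$ to $t$, uniformly in $J$, because the model is invariant under shifts by whole epochs.

Thus $\|\hat p(t)-p(t)\|_\infty$ can be made arbitrarily small with arbitrarily high probability, uniformly in $t$. The $2^n$ variables $\langle w(t),e\rangle$, for $e\in\{-1,1\}^n$, are centered Gaussians with variances bounded above and below. A sufficiently small estimation error therefore changes none of their signs, except with arbitrarily small probability. In that case $\hat y(t)$ is the oracle vote. The estimates of the accuracies depend only on $\xi$, so the bounds hold for every label sequence. \qed

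\subsection{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

In this section, constants may also depend on $\Lambda$, but not on $t$. We restrict $f$ to the finite interval of indices from $-r$ to $\lceil t/\Lambda\rceil+r$. Let $\phi$ be the joint density of the $n$ noises, and let $\phi_x$ be their density after all values with index $j>x$ are negated.

We use the following Gaussian computation. Negating one block of coordinates of a centered Gaussian vector preserves the determinant of its covariance, and the average of the two covariances is block diagonal. The \emph{affinity} $\int\sqrt{\phi\phi'}$ of the two densities is therefore $e^{-\mathcal I}$, where $\mathcal I$ is the mutual information between the block and its complement. Giving the two Gaussians different means can only decrease their affinity.

\textbf{Undetectable reversals.} Let $I_x$ be the mutual information between the values of one noise on the two sides of the cut after $x$. Define
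\[
\mu_x=e^{nI_x}\sqrt{\phi_x(f)/\phi(f)},\qquad\text{so that }\E\mu_x=1.
\]
The \emph{zone} of $x$ is the set of items $t'$ with $|t'/\Lambda-x|<r$. Let $\beta_x$ be the probability of the realized $\xi$ in this zone under fair coin flips, divided by its conditional probability given $f$. Then $\E[\beta_x\mid f]=1$. We use only multiples $x$ of $2r$. The zones are then disjoint, and the $\beta_x$ are independent given $f$.

Suppose that the zone lies after the labeled prefix and before $t$. Consider the map that negates $f(j)$ for $j>x$, and negates $\xi$ and $y$ for all items after the zone. It preserves every vote and every revealed label, and it negates $y(t)$ and $w(t)$. Accuracies before the zone depend only on indices $j\le x$, and accuracies after it depend only on indices $j>x$. The true distribution reweighted by $\mu_x\beta_x$ is therefore invariant under this map. For any invariant event $\mathcal T_x$, the weight $Q_x=\mu_x\beta_x1_{\mathcal T_x}$ satisfies
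\begin{equation}\label{eq:zero}
\E[Q_x\,\hat y(t)y(t)]=0 .
\end{equation}
We will find an average of such weights that is close to $1$ in $L^2$.

\textbf{Truncation.} Fix $\zeta>0$ with $\vartheta:=(nd^2+\zeta)/2<1$. For large $X$, let $\mathcal X$ be the set of multiples of $2r$ in $[X,1.1X]$. Let $x\in\mathcal X$, and let $s$ be zero or a power of two not exceeding $X/10$. Put
\[
A_1=\{j\le x-s\},\qquad A_5=\{j>x+3s\},\qquad k_s=\ln\frac{X}{s+1}.
\]
Let $\lambda_{x,s}$ be the logarithm of the ratio of the marginals of $\phi_x$ and $\phi$ on $A_1A_5$. For a parameter $\kappa$, let $\mathcal T_x$ be the event that
\[
|\lambda_{x,s}|\le\kappa+\zeta k_s\ \text{ for all these }s,\qquad|f_i(j)|\le\kappa\ \text{ for all }i\text{ and }|j-x|\le2r .
\]
The map above negates $\lambda_{x,s}$, so this event is invariant.

\textbf{First moment.} The mean $\E Q_x$ is the probability of $\mathcal T_x$ under the density $\mu_x\phi$. This density is Gaussian, and its precision matrix is the block-diagonal part of the original one. Under it, the two sides of the cut are independent, and each has its original conditional covariance given the other side. In particular, each $f_i(j)$ has variance at most $R(0)$.

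Let $\Theta$ be the original precision matrix of the marginal of one noise on $A_1A_5$. Then
\[
\lambda_{x,s}=2\sum_i(f_i|_{A_1})^\top\Theta_{15}\,(f_i|_{A_5}).
\]
Conditioning on more variables decreases a Gaussian covariance. Under $\mu_x\phi$, the two factors therefore have covariances at most $\Theta_{11}^{-1}$ and $\Theta_{55}^{-1}$. Let $\tau_j$ be the singular values of $\Theta_{11}^{-1/2}\Theta_{15}\Theta_{55}^{-1/2}$. Since $\MI(A_1;A_5)=-\frac12\sum_j\ln(1-\tau_j^2)$, the variable $\lambda_{x,s}$ is centered, with variance at most
\[
4n\sum_j\tau_j^2\le8n\,\MI(A_1;A_5)\le C(1+k_s).
\]
For $s=0$, the last inequality is Proposition~\ref{prop:mi}(a). For $s\ge1$, we cut $A_1$ into $O(1+k_s)$ intervals, each no longer than its separation from $A_5$, and use the chain rule with parts (b) and (c).

The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. The probability that some constraint on $\lambda_{x,s}$ fails is thus at most
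\[
C\sum_s\frac{(1+k_s)^2}{(\kappa+\zeta k_s)^4}.
\]
The numbers $k_s$ are positive and uniformly separated, so this tends to zero as $\kappa\to\infty$, uniformly in $X$ and $t$. Given $\epsilon>0$, we fix $\kappa$ such that
\begin{equation}\label{eq:first}
\E Q_x\ge1-\epsilon .
\end{equation}

\textbf{Second moment within one scale.} We claim that for all $x\le x'$ in $\mathcal X$,
\begin{equation}\label{eq:second}
\E Q_xQ_{x'}\le C_\kappa\Big(\frac X{x'-x+1}\Big)^{\vartheta}.
\end{equation}
First let $x=x'$. On $\mathcal T_x$, the accuracies in the zone are bounded away from $0$ and $1$, so $\E[\beta_x^2\mid f]\le C_\kappa$. The constraint for $s=0$ and Proposition~\ref{prop:mi}(a) give $\mu_x\le C_\kappa X^\vartheta$. Since $\E\mu_x=1$, the claim follows.

Now let $x<x'$, and choose the power of two $s$ with $s\le x'-x<2s$. Divide the indices between $A_1$ and $A_5$ into
\[
A_2=(x-s,x],\qquad A_3=(x,x'],\qquad A_4=(x',x+3s].
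\]
Each has length between $s$ and $2s$. We have
\[
\E Q_xQ_{x'}\le e^{n(I_x+I_{x'})}\int\sqrt{\phi_x\phi_{x'}}\;1\{\lambda_{x,s}\le\kappa+\zeta k_s\}.
\]
The densities $\phi_x$ and $\phi_{x'}$ have the same marginal $\tilde\phi_{15}$ on $A_1A_5$. Their conditional covariances on $A_2A_3A_4$ differ by the negation of $A_3$. Integrating over these inner blocks therefore gives at most $\tilde\phi_{15}\,e^{-n\MI(A_3;A_2A_4\mid A_1A_5)}$.

Let $\phi_{15}$ be the marginal of $\phi$ on $A_1A_5$. Where the indicator is nonzero,
\[
\tilde\phi_{15}\le e^{(\kappa+\zeta k_s)/2}\big(\phi_{15}\tilde\phi_{15}\big)^{1/2}.
\]
Integrating over the outer blocks, we obtain $\E Q_xQ_{x'}\le e^{(\kappa+\zeta k_s)/2+n\Delta}$, where
\[
\Delta=I_x+I_{x'}-\MI(A_3;A_2A_4\mid A_1A_5)-\MI(A_1;A_5).
\]
For any three disjoint sets, expanding into entropies shows that
\begin{equation}\label{eq:identity}
\MI(A;A'B)+\MI(AA';B)-\MI(A';AB)=\MI(A;B)+\MI(A;B\mid A').
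\end{equation}
We apply this to $A_1A_2$, $A_3$ and $A_4A_5$, and use the chain rule:
\[
\Delta=\MI(A_1A_2;A_4A_5\mid A_3)+\MI(A_2;A_4A_5\mid A_1)+\MI(A_4;A_1\mid A_5)+\MI(A_3;A_1A_5).
\]
By Proposition~\ref{prop:mi}(a), the first term is at most $d^2k_s/2+C$. By parts (b) and (c), the other three terms are bounded. This proves \eqref{eq:second}.

Let $\bar Q_X$ be the average of $Q_x$ over $\mathcal X$. Since $\vartheta<1$, averaging \eqref{eq:second} gives $\E\bar Q_X^2\le C_\kappa$, uniformly in $X$ and $t$.

\textbf{Averaging over scales.} For any $x<x'$, let $A,A',B$ be the three intervals determined by the two cuts. By the affinity formula, \eqref{eq:identity} and Proposition~\ref{prop:mi}(c),
\[
\E Q_xQ_{x'}\le\E\mu_x\mu_{x'}=e^{n(\MI(A;B)+\MI(A;B\mid A'))}\le e^{2n\MI(A;B)}.
\]
By Proposition~\ref{prop:mi}(b), this is at most $1+\epsilon$ when $x'/x$ is large enough.

Choose a finite number, at least $C_\kappa/\epsilon$, of scales $X$ that are separated by such ratios and whose zones lie after the labeled prefix. This choice does not depend on $t$. For all sufficiently large $t$, let $Q$ be the average of the corresponding $\bar Q_X$. Then $\E Q\ge1-\epsilon$ by \eqref{eq:first}, and $\E Q^2\le1+2\epsilon$. Hence $\E(Q-1)^2\le4\epsilon$, and \eqref{eq:zero} gives
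\[
|\E\,\hat y(t)y(t)|=|\E[(1-Q)\,\hat y(t)y(t)]|\le2\sqrt\epsilon .
\]
Since $\epsilon$ is arbitrary, the error tends to $1/2$. The same argument applies with $\sign\,w_i(t)$ in place of $y(t)$. It covers randomized algorithms by conditioning on their random bits. \qed

\end{document}
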